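# Matroid Bandits with Dependent Weights: Faster Learning from Joint Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matroid bandit, an agent repeatedly chooses a basis and observes the random weights of its items. These weights may depend on each other in an arbitrary and unknown way. Existing gap-dependent bounds make no use of this dependence, and the best of them is optimal for independent Bernoulli weights. We propose a greedy algorithm that learns the dependence and uses it, and we prove a finite-time bound on its regret. The coefficient of $\log n$ is never larger than the best known one, and it can be smaller by a factor of order $1/\Delta$, where $\Delta$ is the gap. In particular, the regret scales with the variance of each suboptimal item *after regression on the items played with it*. We also determine the exact optimal coefficient for every matroid and every distribution on $[0,1]^L$, and attain it with a second algorithm. All results allow tied means.

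## 1 Introduction

Matroid bandits were introduced by Kveton et al. [15] as a model of learning a maximum-weight basis, such as a spanning tree with unknown link delays. Their main theorem bounds the regret of the greedy algorithm OMM in $n$ episodes by $16H\log n+O(KL)$. Here $L$ is the number of items, $K$ is the rank, and $H$ is a sum of inverse gaps. Talebi and Proutiere [23] reduced the coefficient of $\log n$ to

$$c_{\rm KL}=\sum_{e:\Delta_e>0}\frac{\Delta_e}{\mathrm{kl}(\mu(e),\,\mu(e)+\Delta_e)}\le \frac H2,$$

where $\mu(e)$ is the mean of item $e$, $\Delta_e$ is the smallest regret of a basis that contains $e$, and $\mathrm{kl}$ is the Bernoulli divergence. Nguyen and Dam [18] extended this to tied means. For independent Bernoulli weights, $c_{\rm KL}$ cannot be improved.

The model of [15] does not assume independence, and its applications seldom have it. The ratings in one episode come from one user, and delays in one network share the same congestion. This dependence is useful. Optimal items are played almost always, so their means are known almost exactly. Their fluctuations can then be used to cancel noise in a suboptimal item that is observed with them.

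We have three results. First, we propose *Staggered OMM* (SOMM) and prove a finite-time regret bound for it (Theorem 2). The leading coefficient is at most $c_{\rm KL}$ on every instance. For Bernoulli weights with means in $(0,1)$, a single relevant nonzero covariance makes it strictly smaller. One consequence is

$$R(n)\le 8\sum_{e:\Delta_e>0}\Big(\frac{v_e}{\Delta_e}+1+\|\beta_e\|_1\Big)\log n+\text{lower-order terms},$$

where $v_e$ is the residual variance of item $e$ under any regression coefficients $\beta_e$. The algorithm is given neither quantity.

Second, we identify the optimal coefficient of $\log n$ in the unrestricted model of [15], with matching lower and upper bounds (Theorems 4 and 5).

Third, we show that the gain can be arbitrarily large. We keep the marginals of the instance on which [15] proves a lower bound of $\frac{L-K}{4\Delta}\log n$, and change only their coupling. The asymptotic regret of SOMM is then at most $(L-K)\log_2 n$ for every $\Delta$.

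Throughout, $+$ and $-$ applied to sets denote union and difference. The letter $C$ denotes universal constants.

## 2 Matroids

Let $M=(E,\mathcal I)$ be a matroid with $L$ items, rank $K$, and set of bases $\mathcal B$. Items that lie in no basis are deleted. For a basis $A$ and $e\notin A$, let

$$X(e,A)=\{f\in A: A-f+e\in\mathcal B\}.$$

The set $X(e,A)+e$ is a circuit. The *greedy method* scans the items in a given order and keeps each item that preserves independence. We use three standard facts.

* **(M1)** Scanning in order of decreasing weight gives a maximum-weight basis [11]. In any order, $e$ is rejected if all items of $X(e,A)$ precede it.
* **(M2)** For any bases $A$ and $B$, there is a bijection $\pi:A-B\to B-A$ such that $A-f+\pi(f)\in\mathcal B$ for all $f\in A-B$ [2].
* **(M3)** The sets $A-e$ with $e\in A\in\mathcal B$ are the bases of a matroid $M/e$.

## 3 Matroid Bandits

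### 3.1 Model

The matroid is known. The weight vectors $w_1,w_2,\dots$ are i.i.d. with an unknown law $P$ on $[0,1]^L$ and mean $\mu$. In episode $t$, the agent chooses a basis $A^t$ and sees $w_t(e)$ for $e\in A^t$. The gap of a basis and the regret are

$$\Delta_A=\max_{B\in\mathcal B}\sum_{e\in B}\mu(e)-\sum_{e\in A}\mu(e),\qquad R(n)=\mathbb E\sum_{t=1}^n\Delta_{A^t}.$$

We assume that some basis is suboptimal, since otherwise $R(n)=0$. In particular, $L\ge2$.

For a nonempty independent set $S$, let $P_S$ be the marginal of $P$ on $S$. Let $x^S_1,x^S_2,\dots$ be the restrictions of $w_t$ to $S$ in the episodes where $S\subseteq A^t$. Since $A^t$ is chosen before $w_t$ is drawn, this sequence is i.i.d. with law $P_S$. If it is finite, we extend it with independent draws.

### 3.2 Algorithm

SOMM runs in *epochs* $k=1,2,\dots$ with confidence levels $\ell_k=\log(L^32^kk^2)$. Let $T_f$ be the number of past observations of item $f$, and let $\hat\mu(f)$ be their average. The Hoeffding interval of $f$ is

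$$J_k(f)=\Big[\hat\mu(f)-\sqrt{2\ell_k/T_f},\ \hat\mu(f)+\sqrt{2\ell_k/T_f}\Big]\cap[0,1],$$

with $J_k(f)=[0,1]$ when $T_f=0$. Its length satisfies $|J_k(f)|\le4\sqrt{\ell_k/(T_f+1)}$.

We also use joint confidence regions. Let $N_S$ be the number of past episodes with $S\subseteq A^t$. For $m\in[0,1]^S$, define the empirical likelihood statistic

$$\Lambda_S(m)=\sup_g\sum_{i=1}^{N_S}\big[\log g(x_i^S)+1-g(m)\big],$$

where $g$ ranges over affine functions that are positive on $[0,1]^S$. Let

$$\mathcal C_k(S)=\Big\{m\in\prod_{f\in S}J_k(f):\ \Lambda_S(m)\le\ell_k+K\log L+2K\log(N_S+1)\Big\}.$$

This set is compact and convex, because $\Lambda_S$ is a supremum of affine functions. For $e\in S$, let $u_k(e,S)=\max\{m(e):m\in\mathcal C_k(S)\}$, with $\max\emptyset=0$.

Finally, for each $1\le j\le T_e$, intersect the last $j$ played bases that contain $e$. Let $\mathcal S(e)$ be the family of these intersections. It is a chain, so it has at most $K$ members.

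> **Algorithm 1 (SOMM).** Set $U(f)\leftarrow1$ for all $f$. For each epoch $k=1,2,\dots$ and each item $e=1,\dots,L$, run the following *block*, whose *focus* is $e$.
>
> Reset $U(e)\leftarrow 1$. Then repeat for $L2^k$ episodes:
>
> 1. $U(f)\leftarrow\min\{U(f),\max J_k(f)\}$ for all $f\in E$.
> 2. $U(e)\leftarrow\min\{U(e),u_k(e,S)\}$ for all $S\in\mathcal S(e)$.
> 3. $V(e)\leftarrow U(e)+1/(T_e+1)$, and $V(f)\leftarrow U(f)$ for $f\ne e$.
> 4. Play the greedy basis for the weights $V$.

Exploring two items at once could displace the optimal items that are needed to cancel their noise. SOMM avoids this by letting only the index of the focus rise. The bonus in Step 3 leaves a margin, which keeps a suboptimal item out of play between its blocks.

An episode requires one greedy pass and at most $K$ convex programs in $O(K)$ variables. These programs use stored observations, so SOMM is slower than OMM.

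## 4 Analysis

We first show that, after a short initial period, SOMM explores one item at a time in a cheapest basis for that item. We then bound the number of these explorations. After that, we prove a lower bound for every instance and show that it can be attained.

### 4.1 Notation

For each item $e$, let

$$\Delta_e=\min_{A\ni e}\Delta_A,\qquad \theta_e=\mu(e)+\Delta_e,\qquad S_e=\bigcap\{A\in\mathcal B: e\in A,\ \Delta_A=\Delta_e\}.$$

Let $E^*=\{e:\Delta_e=0\}$ and $E^-=E-E^*$. Fix an optimal basis $A^*$. When the means are distinct and $e\in E^-$, the set $S_e$ is a whole basis. It is obtained from $A^*$ by exchanging $e$ for the lightest item of $X(e,A^*)$.

For $e\notin A^*$, let $\delta_e$ be the smallest positive value of $\mu(f)-\mu(e)$ over $f\in A^*$, or $\infty$ if there is none. The complexity measure of [15] is $H=\sum_{e\notin A^*}1/\delta_e$. Let $\gamma$ be the smallest positive difference between two means. It enters our bounds only through a logarithm.

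**Lemma 1.** *(a) If $B$ is an optimal basis and $e\notin B$, then $\theta_e=\min_{f\in X(e,B)}\mu(f)$. (b) Every basis satisfies $\Delta_A\ge\sum_{e\in A}\Delta_e$. (c) If $e\in E^-$, then $S_e-e$ is contained in every optimal basis.*

The proof is in Appendix A. By (a), $\Delta_e\ge\delta_e\ge\gamma$ for $e\in E^-$, and so $H\ge|E^-|\ge1$.

### 4.2 Regret Decomposition

The next lemma uses the pairing argument of [15].

**Lemma 2.** *Let $V\ge\mu$ and let $A$ be a maximum-weight basis for $V$.*

*(a) If $V(f)<\mu(f)+\gamma$ for all $f\in A$, then $A$ is optimal.*

*(b) If $e\in A$ and $V(f)<\mu(f)+\gamma$ for all $f\in A-e$, then $\Delta_A=\Delta_e$.*

*(c) Among the first $n$ episodes, take any set in which such a basis is played with $V(f)\le\mu(f)+a/\sqrt{T_f+1}$ for all $f$. The gaps in these episodes sum to at most $\min\{2a^2H,\ 2a\sqrt{KLn}\}$.*

*Proof.* Apply (M2) to $A$ and $A^*$. Maximality of $A$ gives $V(f)\ge V(\pi(f))\ge\mu(\pi(f))$. So in the sum

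$$\Delta_A=\sum_{f\in A-A^*}\big[\mu(\pi(f))-\mu(f)\big],$$

the term of $f$ is at most $V(f)-\mu(f)$. In (a), each term is below $\gamma$ and is therefore nonpositive. Part (b) is part (a) applied to $M/e$.

In (c), a positive term at the $s$-th play of $f$ lies in $[\delta_f,a/\sqrt s]$. Hence $f$ contributes at most $\sum_{s\le a^2/\delta_f^2}a/\sqrt s\le2a^2/\delta_f$. It also contributes at most $2a\sqrt{n_f}$, where $n_f$ is its number of plays. Since $\sum_fn_f=Kn$, the second bound follows from the Cauchy–Schwarz inequality. ∎

Let $F_k$ be the event that, in some episode of epoch $k$, some $J_k(f)$ or some $\mathcal C_k(S)$ does not contain the true mean. Set $F_0=\emptyset$.

**Lemma 3.** $\Pr(F_k)\le2\exp(-\ell_k)$.

The proof is in Appendix A. Call epoch $k$ *sound* if neither $F_{k-1}$ nor $F_k$ occurs. Each $U(f)$ is the minimum of $1$ and of bounds computed in the current or previous epoch. Therefore, throughout a sound epoch,

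$$\mu(f)\le U(f)\le V(f)\le\mu(f)+5\sqrt{\ell_k/(T_f+1)}\qquad\text{for all } f.\tag{1}$$

Let $\rho_k=10\sqrt{\ell_k2^{-k}}$. Let $k_0$ be the least positive integer such that $\rho_k<\gamma^2/(25\ell_k)$ for all $k\ge k_0$. Since $\ell_k\le3\log L+3k$, we have $k_0\le C\log(L/\gamma)$.

Let $\tau$ be the last $k$ for which $F_k$ occurs, or $0$ if there is none. By Lemma 3, $\mathbb E\tau\le\sum_kk\Pr(F_k)\le1$. An episode is *late* if its epoch exceeds $k_1=k_0+\tau+2$.

**Theorem 1.** *The expected regret of SOMM in episodes that are not late is at most $CH\log(L/\gamma)$. If a late episode in epoch $k$ plays a suboptimal basis $A^t$, then its focus $e$ satisfies*

$$A^t\cap E^-=\{e\},\qquad\Delta_{A^t}=\Delta_e,\qquad S_e\subseteq A^t,$$

$$V(e)\ge\theta_e,\qquad T_e+1\le\frac{25\ell_k}{\gamma^2},\qquad |J_k(f)|\le\frac1{T_e+1}\ \text{ for all } f\in S_e-e.$$

*Proof.* Epoch $k$ has $L^22^k$ episodes. The expected regret in unsound epochs is therefore at most

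$$\sum_k\Pr(F_k)\,KL^2(2^k+2^{k+1})\le\sum_k 6/k^2<10.\tag{2}$$

By (1) and Lemma 2(c), the sound epochs up to $k_1$ contribute at most $50H\ell_{k_1}$. Taking expectations proves the first claim.

Now let $k\ge k_0$ be a sound epoch. If $e\in E^-$ and $V(e)\ge\theta_e$, then (1) and $\Delta_e\ge\gamma$ give

$$T_e+1\le25\ell_k/\gamma^2<1/\rho_k.\tag{3}$$

Call $f\in E^-$ *settled* if $U(f)<\theta_f$. Call $f\in E^*$ settled if $U(f)<\mu(f)+\gamma$. We claim that each block of epoch $k$ settles its focus $e$.

At most $L2^{k-1}$ episodes play an item with $T_f<2^{k-1}$, and the block is longer than that. So it contains an episode whose basis $A$ has $T_f\ge2^{k-1}$ for all $f\in A$. In this episode, $V\le\mu+\rho_k$ on $A$, so $A$ is optimal by Lemma 2(a). Moreover,

$$V(e)\le\theta_e+\rho_k.$$

This is immediate if $e\in A$. Otherwise, maximality gives $V(e)\le\min_{f\in X(e,A)}V(f)$, and Lemma 1(a) applies.

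If $e\in E^*$, then $\theta_e=\mu(e)$ and $e$ is settled. If $e\in E^-$, then either $V(e)<\theta_e$, or (3) gives $U(e)=V(e)-1/(T_e+1)<\theta_e$. This proves the claim. An item stays settled until its next reset, because $U$ cannot increase in between.

In a late episode of epoch $k$, both $k-1$ and $k$ are sound and at least $k_0$. So every item other than the focus $e$ is settled. By (M1), (1), and Lemma 1(a), the greedy method rejects each $f\in E^-$ with $V(f)<\theta_f$. Hence all items of $A^t-e$ lie in $E^*$ and satisfy $V<\mu+\gamma$.

Suppose that $A^t$ is suboptimal. Lemma 2(a) forces $e\in A^t$, and Lemma 2(b) gives $\Delta_{A^t}=\Delta_e$. Thus $e\in E^-$ and $S_e\subseteq A^t$. Since $e$ was not rejected, $V(e)\ge\theta_e$ and (3) holds.

Finally, epoch $k-1$ played an optimal basis whose items all had $T_f\ge2^{k-2}$. That basis contains $S_e-e$ by Lemma 1(c). So $|J_k(f)|\le\rho_k<1/(T_e+1)$ for $f\in S_e-e$. ∎

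### 4.3 Upper Bounds

A *bet against* $e\in E^-$ is a function

$$g(w)=1+\lambda\,(\theta_e-w(e))+\sum_{f\in S_e-e}\lambda_f\,(w(f)-\mu(f)),\qquad\lambda\ge0,\quad\lambda_f\in\mathbb R,$$

that is positive on $[0,1]^L$. Its expectation would be at most one if the mean of $e$ were at least $\theta_e$ and the other means were unchanged. Define

$$|g|=\lambda+\sum_f|\lambda_f|,\qquad D_\alpha(g)=-\frac1\alpha\log\mathbb E\big[g(w)^{-\alpha}\big],\qquad\kappa_e=\sup_g\mathbb E\log g(w).$$

Bets appear only in the analysis.

**Theorem 2 (gap-dependent bound).** *Let $n\ge3$ and $\alpha\in(0,1]$. For each $e\in E^-$, let $g_e$ be any bet against $e$ with $D_\alpha(g_e)>0$. Then SOMM satisfies*

$$R(n)\le\sum_{e\in E^-}\frac{\Delta_e}{D_\alpha(g_e)}\Big(\log n+|g_e|+\frac{CK}{\alpha}\log\frac{L\log n}{\gamma}\Big)+CH\log\frac L\gamma .$$

*Proof.* Let $\bar k$ be the epoch of episode $n$. Then $2^{\bar k}\le n$, so

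$$\ell_{\bar k}\le\log n+3\log L+2\log\log_2n.\tag{4}$$

Fix $e\in E^-$ and write $g=g_e$ and $D=D_\alpha(g)$. Define

$$W=\max_{S\in\mathcal I:\,S\supseteq S_e}\ \sup_{s\ge0}\Big(sD-\sum_{i\le s}\log g(x_i^S)\Big).$$

For each $S$, the process $\exp(\alpha sD)\prod_{i\le s}g(x_i^S)^{-\alpha}$ is a nonnegative martingale with mean one. There are at most $L^K$ nonempty independent sets. Ville's inequality gives $\Pr(W>y)\le L^K\exp(-\alpha y)$, and hence

$$\mathbb EW\le(K\log L+1)/\alpha.\tag{5}$$

Suppose that $e$ is played in a late episode $t\le n$ of epoch $k$, after $j\ge1$ earlier late plays. Let $S$ be the intersection of those $j$ bases. Then $S\in\mathcal S(e)$ and $j\le N_S\le T_e$. By Theorem 1, $S\supseteq S_e$, item $e$ is the focus, and $V(e)\ge\theta_e$. Steps 2 and 3 therefore give a point $m\in\mathcal C_k(S)$ with

$$m(e)\ge\theta_e-1/(T_e+1).$$

For $f\in S_e-e$, both $m(f)$ and $\mu(f)$ lie in $J_k(f)$, so they differ by at most $1/(T_e+1)$. It follows that $g(m)\le1+|g|/(T_e+1)$. By the definitions of $\Lambda_S$ and $\mathcal C_k(S)$,

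$$\sum_{i\le N_S}\log g(x_i^S)\le\Lambda_S(m)+N_S\,(g(m)-1)\le z,$$

where

$$z=\ell_{\bar k}+K\log L+2K\log(25\ell_{\bar k}/\gamma^2)+|g|.$$

Thus $jD\le N_SD\le z+W$. So $e$ is played in at most $1+(z+W)/D$ late episodes up to time $n$.

By Theorem 1, each such episode costs $\Delta_e$, and these episodes account for all late regret. We take expectations, apply (4) and (5), and sum over $e$ using $\sum_e\Delta_e\le H$. Adding the regret of the episodes that are not late completes the proof. ∎

We draw two consequences.

**Corollary 1.** *SOMM satisfies*

$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le c_{\rm aff}:=\sum_{e\in E^-}\frac{\Delta_e}{\kappa_e}\le c_{\rm KL}.$$

*The last inequality is strict if some $e\in E^-$ has a $\{0,1\}$-valued weight, $\theta_e<1$, and $\mathrm{Cov}(w(e),w(f))\ne0$ for some $f\in S_e-e$.*

*Proof.* The function $\log g$ is bounded, so $D_\alpha(g)\to\mathbb E\log g$ as $\alpha\to0$. Theorem 2 then gives the first inequality.

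Write $p=\mu(e)$ and $\theta=\theta_e$, and suppose that $0<p<\theta<1$. The bet

$$g_0(w)=1+\frac{\theta-p}{\theta(1-\theta)}\,(\theta-w(e))$$

equals $p/\theta$ at $w(e)=1$ and $(1-p)/(1-\theta)$ at $w(e)=0$. Concavity gives $\mathbb E\log g_0\ge\mathrm{kl}(p,\theta)$. If $p=0$ or $\theta=1$, the bound $\kappa_e\ge\mathrm{kl}(p,\theta)$ follows from the bets $1+\lambda(\theta-w(e))$ with $\lambda\uparrow1/(1-\theta)$.

For strictness, nonzero covariance implies $p>0$. The function $g_0+\zeta(w(f)-\mu(f))$ is a bet for small $|\zeta|$. The derivative of its expected logarithm at $\zeta=0$ is

$$\mathbb E\,\frac{w(f)-\mu(f)}{g_0(w)}=\Big(\frac\theta p-\frac{1-\theta}{1-p}\Big)\mathrm{Cov}(w(e),w(f))\ne0.$$

Hence $\kappa_e>\mathrm{kl}(p,\theta)$. ∎

**Corollary 2.** *For any vectors $\beta_e\in\mathbb R^{S_e-e}$, let $v_e=\mathrm{Var}\big(w(e)-\sum_f\beta_e(f)w(f)\big)$. For all $n\ge3$, SOMM satisfies*

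$$R(n)\le8\sum_{e\in E^-}\Big(\frac{v_e}{\Delta_e}+1+\|\beta_e\|_1\Big)\Big(\log n+CK\log\frac{L\log n}\gamma\Big)+CH\log\frac L\gamma.$$

*Proof.* Let $b=1+\|\beta_e\|_1$ and $y=\theta_e-w(e)+\sum_f\beta_e(f)(w(f)-\mu(f))$. Then $|y|\le b$, $\mathbb Ey=\Delta_e$, and $\mathbb Ey^2\le v_e+b\Delta_e$.

Take $g=1+\lambda y$ with $\lambda=\Delta_e/(4v_e+4b\Delta_e)$. This is a bet with $|g|\le1/4$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we get $\mathbb E[1/g]\le1-\lambda\Delta_e/2$. So $\Delta_e/D_1(g)\le2/\lambda=8(v_e/\Delta_e+b)$. Now apply Theorem 2 with $\alpha=1$. ∎

SOMM also retains both guarantees of OMM, up to constants and with $\log(Ln)$ in place of $\log n$.

**Theorem 3 (worst-case bounds).** *For all $n\ge3$, SOMM satisfies*

$$R(n)\le10+\min\Big\{150H\log(Ln),\ 18\sqrt{KLn\log(Ln)}\Big\}.$$

*Proof.* Combine (1), (2), and Lemma 2(c) with $a=5\sqrt{\ell_{\bar k}}$, and use $\ell_{\bar k}\le3\log(Ln)$. ∎

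### 4.4 Lower Bounds

For a law $Q$ on $[0,1]^L$ with mean $\mu_Q$, and for rates $\eta\in[0,\infty)^{\mathcal B}$, let

$$I(\eta,Q)=\sum_A\eta_A\,\mathrm{KL}(P_A\|Q_A),$$

with $0\cdot\infty=0$. For an ordered pair $p=(e,f)$ of distinct items, let $\mathcal H_p=\{Q:\mu_Q(e)\ge\mu_Q(f)\}$. This set is convex and weakly compact. The comparisons that matter are

$$\mathcal N=\{(e,f):\ f\in E^*,\ \mu(f)\ge\theta_e,\ \mu(f)>\mu(e)\}.$$

By (M1) and Lemma 1(a), $\mathcal N$ is determined by the order of the means, including ties. Let $\mathcal H=\bigcup_{p\in\mathcal N}\mathcal H_p$. In the spirit of Graves and Lai [12], define

$$c(M,P)=\inf\Big\{\sum_A\eta_A\Delta_A:\ I(\eta,Q)\ge1\text{ for all }Q\in\mathcal H\Big\}.$$

An algorithm is *consistent* if $R(n)=o(n^a)$ for every $a>0$ and every law on $[0,1]^L$.

**Theorem 4.** *For every $M$ and $P$, every consistent algorithm satisfies $\liminf_n R(n)/\log n\ge c(M,P)$.*

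*Proof.* Suppose that the limit inferior $r$ is finite, and pass to a subsequence that attains it. Let $n_A$ be the expected number of plays of $A$ in $n$ episodes. Along a further subsequence, $n_A/\log n$ converges for each suboptimal $A$. Fix $\varepsilon\in(0,1)$, and let $\eta_A$ be this limit plus $\varepsilon$. Set $\eta_A=0$ for optimal $A$. Then $\sum_A\eta_A\Delta_A=r+\varepsilon\sum_A\Delta_A$.

We first show that $I(\eta,Q)\ge1$ whenever $Q\in\mathcal H$ and $Q_A=P_A$ for all optimal $A$. Such a $Q$ has $\mu_Q=\mu$ on $E^*$. So $\mu_Q(e)\ge\theta_e$ for some $e\in E^-$. There are three cases.

* **Case $\mu_Q(e)>\theta_e$.** By Lemma 1(a), every $P$-optimal basis is $Q$-suboptimal. Let $G$ be the event that $P$-optimal bases are played at least $n/2$ times. The chain rule and the Bretagnolle–Huber inequality [17] give
$$\Pr\nolimits_P(G^c)+\Pr\nolimits_Q(G)\ge\tfrac12\exp\Big(-\sum_An_A\mathrm{KL}(P_A\|Q_A)\Big).$$
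By consistency, the left side is $o(n^{a-1})$ for all $a>0$. Hence $I(\eta,Q)\ge1$.
* **Case $\mu_Q(e)=\theta_e<1$.** Modify $Q$ by overwriting $w(e)$ with $1$ with probability $\zeta$. The first case applies to the new law. This law is at least $(1-\zeta)Q$, so each divergence grows by at most $-\log(1-\zeta)$. Let $\zeta\to0$.
* **Case $\theta_e=1$.** Then $w(e)=1$ almost surely under $Q$ but not under $P$. Every basis containing $e$ has $\eta_A>0$, so $I(\eta,Q)=\infty$.

Now let $\eta^\rho$ equal $\rho$ on optimal bases and $\eta$ elsewhere. The sets $\{Q\in\mathcal H:I(\eta^\rho,Q)\le1-\varepsilon\}$ decrease with $\rho$. They are compact, because KL is weakly lower semicontinuous. A law in all of them would have $Q_A=P_A$ on optimal bases, which we have just excluded. So one of these sets is empty, and the corresponding $\eta^\rho/(1-\varepsilon)$ is feasible. Therefore

$$c(M,P)\le\frac{r+\varepsilon\sum_A\Delta_A}{1-\varepsilon}.$$

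Let $\varepsilon\to0$. ∎

SOMM is consistent, so $c(M,P)\le c_{\rm aff}<\infty$. The following weaker bound is easier to evaluate.

**Corollary 3.** *For each $e\in E^-$, let $Q^e$ have the same marginal as $P$ on $E-e$ and satisfy $\mu_{Q^e}(e)\ge\theta_e$. Then $c(M,P)\ge\sum_{e\in E^-}\Delta_e/\mathrm{KL}(P\|Q^e)$.*

*Proof.* By Lemma 1(a), $Q^e\in\mathcal H$. By data processing, any feasible $\eta$ has $\sum_{A\ni e}\eta_A\ge1/\mathrm{KL}(P\|Q^e)$. Now use Lemma 1(b). ∎

For a law $\nu$ on $[0,1]$ with mean below $\theta<1$, Honda and Takemura [13] show that

$$\inf\{\mathrm{KL}(\nu\|\nu'):\nu'\text{ on }[0,1]\text{ has mean at least }\theta\}=\max_{0\le\lambda\le1/(1-\theta)}\mathbb E_{x\sim\nu}\log(1+\lambda(\theta-x)).$$

For the marginal of $e$ and $\theta=\theta_e$, the right side is at most $\kappa_e$. Items with $\theta_e=1$ contribute nothing to $c_{\rm aff}$. So Corollary 3 gives $c(M,P)=c_{\rm aff}$ for every product law, and SOMM is asymptotically optimal on all such laws.

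### 4.5 Attaining the Lower Bound

In general, reaching $c(M,P)$ requires nonlinear bets and bases that are not the cheapest. A *plan* $\xi$ consists of rational rates $\eta_A>0$ and, for each pair $p$ and basis $A$, a rational polynomial $\phi_{p,A}$ in the weights of $A$. Let

$$\psi_p=\max_{Q\in\mathcal H_p}\sum_A\eta_A\big(\mathbb E_Q\exp(\phi_{p,A})-1\big).$$

This number does not depend on $P$.

To *execute* the plan, play each $A$ an independent $\mathrm{Poisson}(\eta_A)$ number of times. The *score* $Z_p$ is the sum of $\phi_{p,A^t}(w_t)$ over these plays, minus $\psi_p$. The *cost* of the plan is $\sum_A\eta_A\Delta_A$. Its *drifts* are $G_p=\mathbb EZ_p=\sum_A\eta_A\mathbb E_P\phi_{p,A}-\psi_p$. The compound Poisson formula gives

$$\mathbb E\exp(Z_p)=\exp\Big(\sum_A\eta_A\big(\mathbb E_P\exp(\phi_{p,A})-1\big)-\psi_p\Big)\le1\qquad\text{if }P\in\mathcal H_p.\tag{6}$$

**Lemma 4.** *For every $\varepsilon>0$, some plan has cost at most $c(M,P)+\varepsilon$ and $G_p>1$ for all $p\in\mathcal N$.*

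The proof is in Appendix A. Enumerate all plans. Let $\Xi_k$ contain those among the first $\lfloor\log k\rfloor$ for which $\sum_A\eta_A$ and all $\|\phi_{p,A}\|_\infty$ are at most $\log k$. Let $\varepsilon_k=k^{-1/8}$.

> **Algorithm 2 (Planned OMM).** In each stage $k=1,2,\dots$:
>
> 1. *Estimate.* Extend a separate pilot sample to $\lceil\sqrt k\rceil$ plays of each basis. Use its averages to estimate the means, and the costs and drifts of all plans in $\Xi_k$. Sort the estimated means, treat neighbors within $2\varepsilon_k$ as tied, and compute $\hat{\mathcal N}$ from this order.
> 2. *Explore.* Among the plans in $\Xi_k$ whose estimated drifts are at least $1+2\varepsilon_k$ on $\hat{\mathcal N}$, execute one of least estimated cost. Record its scores $Z_{k,p}$. If no plan qualifies, set $Z_{k,p}=0$.
> 3. *Certify.* For $p=(e,f)$, declare $f\succ e$ in this stage if $\sum_{\sqrt k<i\le k}Z_{i,p}\ge k+2\log k$. Take the transitive closure, and discard the whole relation if it has a cycle.
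> 4. *Exploit.* Play $\lceil\exp(k)\rceil$ episodes, computing $J_k$ from these episodes only. In each, set $V(e)=\min\{\max J_k(f):f=e\text{ or }f\succ e\}$. Play the greedy basis for $V$, breaking ties by a linear extension of $\succ$.

**Theorem 5.** *For every $M$ and every $P$ on $[0,1]^L$, Algorithm 2 satisfies $\lim_n R(n)/\log n=c(M,P)$.*

*Proof.* Fix $\varepsilon>0$ and a plan $\xi^*$ from Lemma 4. Constants in this proof may depend on $M$, $P$, and $\varepsilon$. At most $1+\log n$ stages begin by episode $n$, and we bound their total regret. Step 1 contributes $O(\sqrt{\log n})$.

*Step 2.* Let $\mathcal E_k$ be the event that all estimates in stage $k$ are within $\varepsilon_k$ of the truth. By Hoeffding's inequality,

$$\Pr(\mathcal E_k^c)\le O(\log k)\exp\big(-\Omega(k^{1/4}/\log^4k)\big),$$

which decays faster than any power of $k$.

For large $k$, the event $\mathcal E_k$ implies that $\hat{\mathcal N}=\mathcal N$ and that $\xi^*$ qualifies. The executed plan then has cost at most $c(M,P)+\varepsilon+2\varepsilon_k$ and drifts at least $1+\varepsilon_k$ on $\mathcal N$. Every plan in $\Xi_k$ costs at most $K\log k$. So the expected regret of Step 2 in stage $k$ is at most $c(M,P)+\varepsilon+o(1)$.

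*False declarations.* If $P\in\mathcal H_p$, then (6) and Markov's inequality show that $p$ is declared in stage $k$ with probability at most $\exp(-k)/k^2$. Hence Step 4, summed over stages with a false declaration, has finite expected regret.

*Missing declarations.* Fix $p\in\mathcal N$ and condition on all pilot data. The scores are then independent. Write $G_{i,p}$ for their conditional means. Let $k$ be large, and suppose that $\mathcal E_i$ holds for all $\sqrt k<i\le k$. Then

$$\sum_{\sqrt k<i\le k}G_{i,p}\ge(k-\sqrt k)(1+k^{-1/8})\ge k+2\log k+k^{7/8}/2.$$

For $\lambda=k^{-1/2}$, the plan of each such stage $i$ satisfies

$$\log\mathbb E\exp\big(-\lambda(Z_{i,p}-G_{i,p})\big)=\sum_A\eta_A\,\mathbb E_P\big[\exp(-\lambda\phi_{p,A})-1+\lambda\phi_{p,A}\big]\le\lambda^2\log^3k.$$

By Chernoff's bound, $p$ goes undeclared with probability at most $\exp(\log^3k-k^{3/8}/2)$. Together with the bound on $\Pr(\mathcal E_i^c)$, this shows that all of $\mathcal N$ is declared with probability $1-O(k^{-3})$.

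*Step 4 without false declarations.* The relation $\succ$ is acyclic, and the scanning order respects it. When all intervals are valid, $\mu(e)\le V(e)\le\max J_k(e)$. So Lemma 2(c) bounds the regret by $32H\ell_k=O(k)$. Invalid intervals contribute at most $2KL\lceil\exp(k)\rceil^2\exp(-4\ell_k)=O(1)$ in expectation.

If all of $\mathcal N$ is also declared, the regret is zero. Indeed, each $e\in E^-$ is preceded by $X(e,A^*)$ and is rejected, while $E^*$ is scanned in order of decreasing mean. The total contribution is therefore $\sum_kO(k\cdot k^{-3})<\infty$.

We conclude that $\limsup_nR(n)/\log n\le c(M,P)+\varepsilon$ for every $\varepsilon$. In particular, the algorithm is consistent, and Theorem 4 gives the matching lower limit. ∎

### 4.6 Summary of Theoretical Results

On every instance, the coefficients of $\log n$ satisfy

$$c(M,P)\ \le\ c_{\rm aff}\ \le\ c_{\rm KL}\ \le\ H/2\ <\ 16H,$$

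where the third inequality follows from Pinsker's inequality. The first coefficient is optimal. Algorithm 2 attains it, but it enumerates all bases and its guarantee is only asymptotic. SOMM achieves the second coefficient with greedy choices and a finite-time bound.

## 5 Examples

We report no simulations. The following two calculations show that each of the first two inequalities above can be loose by an unbounded factor. In both, $0<\Delta<1/2$ and $u$ is uniform on $[0,1]$.

### 5.1 Partition Matroid

Split the items into $K\ge2$ groups, and let a basis contain one item from each group. One item per group has mean $1/2$, and the others have mean $1/2-\Delta$. With probability $v$, the weights in an episode are independent Bernoulli variables. Otherwise, $w(e)=\mathbf 1\{u\le\mu(e)\}$ for a common $u$.

The marginals do not depend on $v$, so $c_{\rm KL}\ge(L-K)/(4\Delta)$ for all $v$. A greedy algorithm that scores each item from its own observations treats the groups separately, so its regret does not depend on $v$ either. If it is consistent, the lower bound of [15] applies to it for every $v$. In contrast,

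$$\frac{L-K}{10}\Big(1+\frac v\Delta\Big)\le c(M,P)\le c_{\rm aff}\le(L-K)\Big(24+\frac{4v}\Delta\Big).$$

*Upper bound.* Let $f$ be the best item of a group that does not contain $e$. Then $f\in S_e$ and $\mathbb E(w(e)-w(f))^2\le v/2+\Delta$. Use the bet from Corollary 2 with $\beta_e$ equal to the unit vector at $f$, and note that $\kappa_e\ge D_1(g)$.

*Lower bound.* We apply Corollary 3 twice. Overwriting $w(e)$ with $1$ with probability $\Delta/(1/2+\Delta)$ gives divergence at most $\log(1+2\Delta)$. So $c(M,P)\ge(L-K)/2$, which suffices for $v<4\Delta$.

For $v\ge4\Delta$, raise the mean of $e$ by $\Delta/v$ in the independent component only. By convexity and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, the divergence is at most $16\Delta^2/(3v)$. So $c(M,P)\ge3v(L-K)/(16\Delta)$, which again suffices.

Thus the leading term of Corollary 2 is tight up to a constant on this whole family. For $v=0$, the bets $1+\lambda(w(f)-w(e))$ with $\lambda\uparrow1$ give $\kappa_e\ge\Delta\log2$. So SOMM has $R(n)\le(1+o(1))(L-K)\log_2n$.

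### 5.2 Uniform Matroid

Let any two of three items form a basis, with

$$w(1)=1/2+\Delta,\qquad w(2)=\mathbf 1\{u\le1/2\},\qquad w(3)=\mathbf 1\{u\le1/2-\Delta\}.$$

Here $S_3=\{1,3\}$ and $w(1)$ is constant, so $c_{\rm aff}=c_{\rm KL}\ge1/(4\Delta)$.

The basis $A=\{2,3\}$ has the larger gap $2\Delta$, but it is far more informative. If $\mu_Q(3)\ge\mu_Q(2)$, formula (7) in Appendix A with $\phi=\log(1+\lambda(w(2)-w(3)))$ and $\lambda\uparrow1$ gives $\mathrm{KL}(P_A\|Q_A)\ge\Delta\log2$. Every other $Q\in\mathcal H$ has $\mu_Q(2)\ge\mu_Q(1)$. By Pinsker's inequality, these laws are handled by a large rate on the optimal basis, which costs nothing. Hence $c(M,P)\le2/\log2$.

## 6 Related Work

The closest results are those of Kveton et al. [15], Talebi and Proutiere [23], and Nguyen and Dam [18]. The lower bounds in these papers use independent weights, so they do not conflict with our upper bounds. Logarithmic regret on matroids is also known for Thompson sampling [26] and for algorithms that tolerate adversarial weights [5, 14]. Tsuchiya et al. [24] adapt to the variances of individual items. Degenne and Perchet [9] and Perrault et al. [20] use covariances to control the error in the total weight of an action. None of these bounds replaces the variance of an item by a residual variance.

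Verma and Hanawal [25] obtain residual-variance regret in multi-armed bandits with Gaussian control variates of known mean. Saad et al. [22] exploit unknown covariance in best-arm identification. In our problem, the control variates are other items. Their means must be learned, and the agent's own choices decide whether they are observed.

Our index extends the empirical likelihood indices of Honda and Takemura [13] and Cappé et al. [3] to several coordinates. Deriving such confidence regions from portfolio regret is a known technique [1, 19, 21]. The new parts of SOMM are the staggered resets and the bonus, which together yield Theorem 1.

Theorem 4 follows the change-of-measure method of Graves and Lai [12]; see also [4]. Estimating an allocation and then testing it is the approach of Combes et al. [6] and Dong and Ma [10], whose results require regularity of the model. Theorem 5 needs no condition on $P$. Playing according to a certified partial order comes from TopRank [16]. Pairwise tests and the clustering of tied means also appear in [18].

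## 7 Conclusions

For fixed marginals, independent weights are asymptotically the hardest case of a matroid bandit. Dependence can remove the inverse gap from the coefficient of $\log n$, and a greedy algorithm can exploit it without prior knowledge. We have also determined the best possible coefficient on every instance.

Two questions remain open. We do not know whether the factor $K$ in the $\log\log n$ term of Theorem 2 is necessary. We also do not know for which dependent laws $c(M,P)$ can be attained with polynomial computation and polynomial lower-order terms.

## A Technical Lemmas

**Proof of Lemma 1.** Let $B$ be optimal and let $A$ be any basis. By (M2) applied to $B$ and $A$,

$$\Delta_A=\sum_{f\in B-A}\big[\mu(f)-\mu(\pi(f))\big],\qquad f\in X(\pi(f),B).$$

The term of $f$ is the gap of the basis $B-f+\pi(f)$, so it is at least $\Delta_{\pi(f)}\ge0$. Items of $A\cap B$ have zero gap, which proves (b).

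If $e\in A-B$, keeping only the term with $\pi(f)=e$ gives $\Delta_A\ge\min_{f\in X(e,B)}\mu(f)-\mu(e)$. Equality holds for $A=B-f+e$ with a minimizing $f$, which proves (a). This basis contains $S_e$, which proves (c). ∎

**Proof of Lemma 3.** Fewer than $L^22^{k+1}$ episodes occur by the end of epoch $k$. We apply Hoeffding's inequality and a union bound over items and sample sizes. Some $J_k(f)$ misses $\mu(f)$ with probability at most $4L^32^k\exp(-4\ell_k)\le\exp(-\ell_k)$.

Now fix $S$. An affine function that is positive on $[0,1]^S$ is a nonnegative combination of the $2|S|$ functions $x(f)$ and $1-x(f)$. Discard those with mean zero, which vanish almost surely, and divide the others by their means. This gives a nonnegative vector $Y(x)$ of dimension $d\le2K$ whose coordinates have mean one. Almost surely, every admissible $g$ satisfies $g(x_i^S)=g(\mu)\langle q,Y(x_i^S)\rangle$ for a probability vector $q$ that depends only on $g$.

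Since $\log g(\mu)+1-g(\mu)\le0$, after $s$ observations we have

$$\exp(\Lambda_S(\mu))\le\max_q\prod_{i\le s}\langle q,Y(x^S_i)\rangle\le(s+1)^{d-1}\int\prod_{i\le s}\langle q,Y(x^S_i)\rangle\,dq,$$

where $dq$ is the uniform law on the simplex. The second inequality is the universal portfolio bound [7], which holds for every sequence of nonnegative vectors.

The integral is a nonnegative martingale in $s$ with mean one. By Ville's inequality, the probability that it ever exceeds $L^K\exp(\ell_k)$ is at most $L^{-K}\exp(-\ell_k)$. A union bound over the at most $L^K$ sets $S$ completes the proof. ∎

**Proof of Lemma 4.** Take feasible rates whose cost is below $c(M,P)+\varepsilon/2$. Scale them by a factor slightly above one and round them up to positive rationals. This gives rates $\eta$ with cost at most $c(M,P)+\varepsilon$ and $\min_{Q\in\mathcal H_p}I(\eta,Q)>1$ for all $p\in\mathcal N$.

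The Donsker–Varadhan formula can be written as

$$\mathrm{KL}(P_A\|Q_A)=\sup_{\phi\text{ continuous on }[0,1]^A}\big[\mathbb E_P\phi-\mathbb E_Q\exp(\phi)+1\big].\tag{7}$$

Fix $p\in\mathcal N$. For a family $\phi=(\phi_A)_A$ of continuous functions, let

$$\Phi(\phi,Q)=\sum_A\eta_A\big[\mathbb E_P\phi_A-\mathbb E_Q\exp(\phi_A)+1\big].$$

This function is concave and sup-norm continuous in $\phi$. It is affine and weakly continuous in $Q$, and $\mathcal H_p$ is convex and compact. Sion's minimax theorem [8] and (7) give

$$\sup_\phi\min_{Q\in\mathcal H_p}\Phi(\phi,Q)=\min_{Q\in\mathcal H_p}I(\eta,Q)>1.$$

The inner minimum on the left equals the drift $G_p$ of $\phi$, and it is sup-norm continuous in $\phi$. By the Stone–Weierstrass theorem, it exceeds one for some family of rational polynomials. We choose such a family for each $p\in\mathcal N$ and set $\phi_{p,A}=0$ for all other pairs. ∎
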